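# Trapping of Randomly Initialised Descent in Kernel-Based Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel-based Independent Component Analysis (ICA) can be carried out by minimising the Hilbert-Schmidt Independence Criterion (HSIC), summed over all pairs of outputs. We ask from what fraction of the orthogonal group a descent method can reach a source. For large classes of sources this fraction is exponentially small in the number of sources $m$, even with unlimited data. From every other start, no descent path ever gives any output an appreciable correlation with any source. A sufficient condition is given in terms of two cumulants and the kernel width. It holds for all symmetric source laws of zero excess kurtosis, and, at the customary kernel widths, for all those whose kurtosis is at most that of the uniform law. The trap persists under small changes of the individual source laws, and with order $m^3$ observations. For the remaining symmetric laws, gradient flow needs time of order at least $m^2$ to approach a single source. The cause is a quantisation effect: where the contrast is low, each output must mix a nearly integer number of sources.

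**Index Terms**

Independent component analysis, Hilbert-Schmidt independence criterion, pairwise independence, random initialisation, the orthogonal group.

## I. INTRODUCTION

Independent Component Analysis (ICA) seeks a linear transformation that turns observed mixtures back into independent sources. After whitening, this is an optimisation problem on the orthogonal group $O(m)$. A useful contrast function must have its global optima at the correct solutions, and it must also allow an algorithm to find them.

Classical contrasts built from the kurtosis can meet both requirements. When the kurtoses are nonzero, the sources can be extracted one at a time without encountering false optima [3]. Kernel contrasts [4], [5] dispense with such assumptions on the sources. The contrast studied by Shen, Jegelka and Gretton [1] is the sum of the Hilbert-Schmidt Independence Criterion (HSIC) over all pairs of outputs. Its global minima are correct because pairwise independence of the outputs already forces separation [2].

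The analysis of the approximate Newton method FastKICA in [1] is local, but its experiments contain a striking global observation. With eight sources and random starts, FastKICA succeeded in 37% of the trials, and gradient descent in none. A footnote in [1] allows that a pairwise criterion may differ statistically from a mutual one. We ask a different question about the pairwise criterion: *as the number of sources grows, from what fraction of $O(m)$ can one reach a source by going downhill?*

Earlier negative results on ICA optimisation are of two kinds. The first exhibits false optima, for the entropy contrast [7] or for FastICA [8], without showing that they capture most starts. Difficulties with local search have also been reported for energy and kernel contrasts [9]. The second kind concerns slow or failed escape from a random start in high dimension [10]–[12]. There the obstacle is sampling noise, and enough data removes it. We know of no earlier proof that a consistent ICA contrast, evaluated exactly, confines descent for all time from almost every start.

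We prove this for the pairwise HSIC contrast. Under an explicit condition on the sources, all starts outside a set of measure $e^{-cm}$ are enclosed by a wall whose height does not depend on $m$. Inside the wall, every output is nearly uncorrelated with every source (Theorem 1). The condition covers symmetric sources of zero excess kurtosis, a principal motivation for kernel ICA. At the kernel widths used in [1], it also covers uniform and binary sources, which kurtosis methods separate easily. Without the condition, escape is still provably slow (Theorem 2).

Several ingredients have precedents. Typical projections of high-dimensional data are nearly Gaussian [13], and their kurtosis is correspondingly small [14]. Vectors whose nonzero entries have equal magnitude are the familiar critical points of one-unit cumulant contrasts for identical sources [3], [15]. Ruling out local algorithms by a forbidden range of overlaps is the idea behind the overlap gap property [16]. What is particular here is that the pairwise contrast controls the *norm of the gradient* of a cumulant contrast. Passing between critical points of the latter therefore means climbing.

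Section II fixes the model and the class of algorithms. Section III describes the contrast far from independence, and Section IV draws the consequences for descent. The longer computations are in the appendices.

## II. PRELIMINARIES: ICA, HSIC AND DESCENT ON $O(m)$

### A. The Sources

Let $s_1,\dots,s_m$ be independent, with zero mean and unit variance. We absorb the whitened mixing matrix into the unmixing matrix $X=[x_1,\dots,x_m]\in O(m)$, so the outputs are $y=X^\top s$. The entry $x_{ki}$ is then the correlation between source $k$ and output $i$. We write $|X|_\infty=\max_{k,i}|x_{ki}|$. This equals one exactly when some source has been recovered.

A *reference law* $\pi$ is a symmetric, non-Gaussian law with unit variance and finite moments of all orders. Its cumulants are $\kappa_j$, and $r$ is the least $j\ge3$ with $\kappa_j\ne0$. This integer exists because the Gaussian is determined by its moments, and it is even. The sources are *exact* if they all have law $\pi$. They are *$\varepsilon$-close* if each of their laws is within 4-Wasserstein distance $\varepsilon\le1$ of $\pi$. In that case they need not be symmetric or identically distributed.

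We use the Gaussian kernel of width $\lambda$, and set
$$\sigma^2=\frac1{2+\lambda^2},\qquad h=\frac9{32}\lambda^2\sigma^{10}\kappa_4^2,\qquad \Gamma=\frac{35}{12}\kappa_4\sigma^4-\frac{5\kappa_6}{6\kappa_4}\sigma^2-1, \tag{1}$$
with $\Gamma$ defined when $\kappa_4\neq0$. The pair $(\pi,\lambda)$ is *confining* if $\kappa_4=0$ or $\Gamma>0$.

*Remark 1:* The pair is confining whenever $\kappa_4\le-6/5$ and $\lambda\le1$. Indeed, put $k=-\kappa_4\in[6/5,2]$. From $\mathbb Es^6\ge(\mathbb Es^4)^2$ we get $\kappa_6\ge k^2+9k-6$, so
$$\Gamma\ge\tfrac56\sigma^2(k+9-6/k)-\tfrac{35}{12}k\sigma^4-1 .$$
This bound is separately concave in $k$ and $\sigma^2$. At the corners of $[6/5,2]\times[1/3,1/2]$ it takes the values $1/18$, $31/54$, $7/24$ and $7/8$. Thus uniform sources, equiprobable pulse-amplitude alphabets and sinusoids of random phase are all confining at the widths $\lambda=0.5$ and $\lambda=1$ used in [1]. The Laplace law is not confining. □

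Positive constants $c,C$ depend only on $\pi$ and $\lambda$, unless a subscript shows otherwise. The notation $\widetilde O$ hides powers of $\log m$.

### B. The Contrast in Fourier Form

Let $\mu=N(0,\lambda^{-2})$ be the spectral measure of the kernel. Norms and inner products of functions of $(a,b)$ are taken in $L^2(\mu\otimes\mu)$. With $\Phi_i(a)=\mathbb Ee^{\mathrm iay_i}$, the population contrast is [1], [5], [6]
$$H(X)=\sum_{i<j}\|D_{ij}\|^2,\qquad D_{ij}(a,b)=\mathbb Ee^{\mathrm iay_i+\mathrm iby_j}-\Phi_i(a)\Phi_j(b). \tag{2}$$
Let $D^e_{ij}$ be the projection of $D_{ij}$ onto the functions even in both variables, and let $D^o_{ij}=D_{ij}-D^e_{ij}$. This splits the contrast as $H=H^e+H^o$. The quantities $H_i^o=\sum_{j\ne i}\|D^o_{ij}\|^2$ satisfy $H^o_i\le H^o$ and $\sum_iH^o_i=2H^o$.

The matrices $P=(x_{ki}^2)$ and $G=P^\top P$ are doubly stochastic, so they have spectral norm one. We put
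$$q_i=G_{ii}=\sum_kx_{ki}^4,\qquad \tau(X)=\frac1m\sum_iq_i .$$

For $|t|\le1$, define $\psi_k(t)=\log\mathbb Ee^{\mathrm its_k}+t^2/2$, and let $\psi$ be this function for the law $\pi$. Each $\psi_k$ vanishes at zero together with its first two derivatives, and $|\psi_k(t)|\le C|t|^3$.

Call $(a,b)$ *regular* for $X$ if $(|a|+|b|)^3|X|_\infty\le c_0$, where $c_0\le1$ is a small constant. For regular $(a,b)$ and $i\ne j$, orthogonality of the columns gives
$$D_{ij}=\Phi_i(a)\Phi_j(b)\,(e^{L_{ij}}-1),\qquad L_{ij}=\sum_k\big[\psi_k(ax_{ki}+bx_{kj})-\psi_k(ax_{ki})-\psi_k(bx_{kj})\big]. \tag{3}$$
We choose $c_0$ so that $|L_{ij}|\le1/2$ and $|\Phi_i(a)|\ge e^{-a^2/2}/2$ at regular points. The diagonal of $L$ is defined by the same formula. Taylor's formula in each variable gives the exact decomposition
$$L=b\,\Psi_a^\top X+a\,X^\top\Psi_b+R,\qquad (\Psi_a)_{ki}=\psi_k'(ax_{ki}), \tag{4}$$
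$$R_{ij}=a^2b^2\sum_kx_{ki}^2x_{kj}^2\int_0^1\!\!\int_0^1(1-u)(1-u')\,\psi_k^{(4)}(uax_{ki}+u'bx_{kj})\,du\,du'. \tag{5}$$
This identity is linear in the $\psi_k$. It holds for any $C^4$ functions that vanish at zero with their first two derivatives. For exact sources, each $\Phi_i$ is even and the first two terms of (4) are odd in $b$.

### C. Descent Methods

Throughout, $X_0$ is Haar distributed on $O(m)$. A *$(\theta,\beta)$-run* is any sequence $X_0,X_1,\dots$ in $O(m)$ such that

- each column turns through an angle of at most $\theta$ per step, and
- $H(X_t)\le H(X_0)+\beta$ for all $t$.

The steps may be chosen by any rule, even one that knows the sources. An update $X\mapsto X\exp(\Omega)$, with $\Omega$ skew-symmetric, meets the first condition if the columns of $\Omega$ have norm at most $\theta$.

Every continuous path from $X_0$ on which $H\le H(X_0)+\beta$ can be subdivided into a run, for any $\theta>0$. Runs therefore include gradient flow, and line searches of any length that stop at the first local minimum. They also include FastKICA when its steps are capped and required not to increase $H$.

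## III. THE HSIC-BASED CONTRAST FAR FROM INDEPENDENCE

We show that almost all of $O(m)$ lies on a plateau of height $h$. In the confining case, the even part $H^e$ cannot fall appreciably below this height while the outputs remain well mixed. The odd part $H^o$ then raises walls on top of it.

### A. The Plateau

*Lemma 1:* For sources with uniformly bounded fourth moments, $\sqrt H$ is Lipschitz with respect to Frobenius arc length on $O(m)$, with a constant independent of $m$.

*Proof:* Fix a unit vector $\alpha\in\mathbb C^m$ and put $g(s)=\sum_j\alpha_je^{\mathrm iby_j}$. Orthogonality gives $\sum_k|\partial_kg|^2=b^2$. Moreover, $|\partial_k^2g|\le M_k:=b^2\sum_j|\alpha_j|x_{kj}^2$, and $\sum_kM_k^2\le b^4$ since $P$ has norm one.

Let $g_k$ be $g$ evaluated with $s_k$ set to zero. Expanding about $s_k=0$ and using independence,
$$(\mathbb E|g-g_k|^2)^{1/2}\le(\mathbb E|\partial_kg|^2)^{1/2}+CM_k .$$
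The Efron–Stein inequality $\operatorname{Var}g\le\sum_k\mathbb E|g-g_k|^2$ [17] gives $\operatorname{Var}g\le C(b^2+b^4)$. By duality, every square-integrable $F$ satisfies
$$\sum_j|\operatorname{Cov}(F,e^{\mathrm iby_j})|^2\le C(b^2+b^4)\,\mathbb E|F|^2, \tag{6}$$
where the covariance is taken without conjugation.

Along a curve in $O(m)$, $\dot D_{ij}$ is the sum of $\operatorname{Cov}(\mathrm ia\,\dot x_i^\top s\,e^{\mathrm iay_i},e^{\mathrm iby_j})$ and the corresponding term in $\dot x_j$. By (6), $\sum_{i,j}|\dot D_{ij}|^2\le C(1+|a|+|b|)^6\|\dot X\|_{\mathrm F}^2$. Integrating against $\mu\otimes\mu$ proves the claim. ■

*Lemma 2:* For exact sources, with probability tending to one,
$$H(X_0)\le h+\widetilde O(1/m)\quad\text{if }r=4,\qquad H(X_0)=\widetilde O(m^{4-r})\quad\text{if }r\ge6 .$$

The proof is in Appendix A.

### B. The Floor

A rotation preserves $\|y\|^2$, so it cannot remove all dependence between the squared outputs. For exact sources,
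$$\sum_{i\ne j}\operatorname{Cov}(y_i^2,y_j^2)=\kappa_4m(1-\tau).$$
This conservation law is the origin of $h$. The constant $\Gamma$ describes how the resulting lower bound changes as the outputs begin to concentrate on fewer sources.

*Lemma 3:* Let the sources be exact, let $\kappa_4\ne0$, and fix $\gamma<\Gamma$. For all sufficiently small $\eta$, every $X$ with $|X|_\infty\le\eta$ and $H(X)\le h+1$ satisfies
$$\sqrt{H^e(X)}\ \ge\ \sqrt h\,\big(1+\gamma\,\tau(X)\big)-\eta^7-\frac{C\log^4(1/\eta)}m . \tag{7}$$

This is also proved in Appendix A.

### C. The Walls

For a unit vector $x$, define
$$\rho(x)=\Big(\sum_kx_k^r\Big)^{1/(r-2)},\qquad N(x)=\rho(x)^{-2},\qquad v(x)=\big\|x^{r-1}-\rho(x)^{r-2}x\big\|,$$
where powers of vectors are taken entrywise. Note that $\rho(x)\le\|x\|_\infty$.

If $x$ has $N$ nonzero entries of equal magnitude, then $N(x)=N$. We therefore regard $N(x)$ as the effective number of sources in the output $x^\top s$. Up to a constant factor, $v(x)$ is the norm of the spherical gradient of the $r$-th cumulant of that output.

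*Lemma 4:* Let the sources be exact. There is $\delta_0>0$ such that, whenever $|X|_\infty\le\eta\le1$ and $0<\delta\le\delta_0$,
$$\sqrt{H^o_i(X)}\ \ge\ c\,\delta^{r+1}\big(v(x_i)-C\delta^2\eta^{r-1}\big)\qquad\text{for all }i. \tag{8}$$

*Proof:* We integrate only over $[-\delta,\delta]^2$, which is regular if $\delta_0$ is small. There $L$ is real and unchanged by $(a,b)\mapsto(-a,-b)$. Hence
$$D^o_{ij}=\tfrac12\Phi_i(a)\Phi_j(b)\big(e^{L_{ij}(a,b)}-e^{L_{ij}(a,-b)}\big).$$
It follows that $|D^o_{ij}|\ge c|L^o_{ij}|$, where $L^o$ is the part of $L$ that is odd in $b$.

Write $\psi(t)=\pm\kappa_rt^r/r!+\chi(t)$, where $|\chi^{(l)}(t)|\le C|t|^{r+2-l}$ for $l\le4$. The monomial contributes to $L^o_{ij}$ a homogeneous polynomial of degree $r$. Its coefficient of $a^{r-1}b$ is $\pm\kappa_r\,x_j^\top x_i^{r-1}/(r-1)!$. By scaling and equivalence of norms on polynomials, its norm on the square is at least $c\delta^{r+1}|x_j^\top x_i^{r-1}|$. Since the columns of $X$ form an orthonormal basis,
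$$\sum_{j\ne i}(x_j^\top x_i^{r-1})^2=v(x_i)^2 .$$

Now apply (4) and (5) to $\chi$. The matrices $\Psi_a,\Psi_b$ are dominated entrywise by $C\delta^{r+1}\eta^{r-1}P$, and $R$ by $C\delta^{r+2}\eta^{r-2}G$. Each row of $G$ has norm at most $\eta$, because its entries are at most $\eta^2$ and sum to one. So the contribution of $\chi$ to row $i$ of $L^o$ has Euclidean norm at most $C\delta^{r+2}\eta^{r-1}$ at every point of the square. Taking the norm over the square adds a factor $C\delta$, and the triangle inequality gives (8). ■

Call $\eta\in(0,1/2]$ *admissible* if $4/\eta^2\in\mathbb Z+\tfrac12$. Define the open subset of the unit sphere
$$\mathcal C_\eta=\{x:\ \|x\|_\infty<\eta,\ N(x)>4/\eta^2\}.$$
It contains every unit vector with $\|x\|_\infty<\eta/2$. The *wall* $\mathcal W_\eta$ is the set of unit vectors within angle $\theta_\eta=c_1\eta$ of the boundary $\partial\mathcal C_\eta$, where $c_1\le1/8$ is a small constant.

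*Lemma 5 (quantisation):* Every unit vector satisfies
$$\operatorname{dist}(N(x),\mathbb Z)\le C\,N(x)^{r-1}\,v(x)^2. \tag{9}$$
For admissible $\eta$, we have $v(x)\ge c\eta^{r-1}$ on $\mathcal W_\eta$.

*Proof:* Put $p=r/2-1$ and $z_k=x_k^2/\rho^2$. Then
$$\sum_kz_k=\sum_kz_k^{p+1}=N,\qquad N^{r-1}v^2=\sum_kz_k(z_k^p-1)^2 .$$
The polynomial $f(z)=((p+1)z-z^{p+1})/p$ therefore satisfies $\sum_kf(z_k)=N$. Since $f(0)=0$, $f(1)=1$ and $f'(1)=0$, we have $\operatorname{dist}(f(z),\mathbb Z)\le Cz(z^p-1)^2$ near $0$ and near $1$. The same bound holds for the remaining $z\ge0$, where its right side is bounded below. Summing over $k$ proves (9).

On $\partial\mathcal C_\eta$ there are two cases. If $N=4/\eta^2$, then (9) gives $v\ge c\eta^{r-1}$. Otherwise some $|x_k|=\eta$ while $\rho\le\eta/2$, and that coordinate alone gives $v\ge\tfrac34\eta^{r-1}$. On unit vectors with $\|x\|_\infty\le2\eta$, the function $v$ is $C\eta^{r-2}$-Lipschitz. The bound thus extends to $\mathcal W_\eta$ if $c_1$ is small. ■

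### D. Perturbed Sources

Although (9) reflects the symmetry of exact sources, the estimates are stable uniformly in the dimension.

*Lemma 6:* There is a function $\Delta(\varepsilon)\to0$ as $\varepsilon\to0$, depending only on $\pi$ and $\lambda$, with the following properties. For $\varepsilon$-close sources, (7) and (8) hold with $\Delta(\varepsilon)$ subtracted from their right sides. Moreover, for each $u>0$ and all large $m$,
$$\Pr\Big(\sqrt{H(X_0)}>\sqrt h+\Delta(\varepsilon)+u\ \text{ or }\ |X_0|_\infty>u\Big)\le e^{-c_um}. \tag{10}$$

The proof is in Appendix B.

## IV. DESCENT FROM A RANDOM START

### A. Permanent Trapping

*Theorem 1:* Let $(\pi,\lambda)$ be confining and let $\eta>0$. There are $\varepsilon,\theta,\beta,c_\eta>0$, independent of $m$, such that the following holds for all large $m$ and all $\varepsilon$-close sources. With probability at least $1-e^{-c_\eta m}$, every $(\theta,\beta)$-run from $X_0$ satisfies
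$$|X_t|_\infty<\eta\qquad\text{for all }t .$$

*Proof:* We may decrease $\eta$, so assume that it is small and admissible. Consider a matrix $X$ with $|X|_\infty\le2\eta$ and $H(X)\le h+1$ that has a column in $\mathcal W_\eta$.

First let the sources be exact. Lemmas 4 and 5, with $\delta$ a small constant, give
$$H^o(X)\ge5\beta,\qquad \beta:=c\,\eta^{2r-2}.$$
If $\kappa_4=0$, then $H^e(X)\ge0=h$. Otherwise $r=4$, and Lemma 3 with $\gamma=0$ gives
$$H^e(X)\ge h-C\eta^7-C\log^4(1/\eta)/m\ge h-\beta \tag{11}$$
for small $\eta$ and large $m$. By Lemma 6, if $\varepsilon$ is small then $\varepsilon$-close sources still satisfy
$$H(X)\ge h+3\beta . \tag{12}$$

By (10), with the stated probability we have $H(X_0)\le h+\beta$, and all columns of $X_0$ lie in $\mathcal C_\eta$. Take $\theta=\theta_\eta$, and suppose that $t$ is the first time at which a column of the run is outside $\mathcal C_\eta$. That column has just crossed $\partial\mathcal C_\eta$, so it lies in $\mathcal W_\eta$. Also $|X_t|_\infty\le\eta+\theta\le2\eta$, and $H(X_t)\le h+2\beta$. This contradicts (12). ■

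The exponential order of the exceptional probability is optimal. For $\eta<1$, a given entry of $X_0$ already exceeds $\eta$ with probability at least $e^{-C_\eta m}$. The theorem shows that exponentially many independent restarts are needed to find even one source. For exact sources, the attainable correlation decays polynomially.

*Corollary 1:* Let $(\pi,\lambda)$ be confining, let the sources be exact, and fix $\zeta\in(0,1/6)$. With probability tending to one, every $X$ that can be joined to $X_0$ by a path in $\{H\le H(X_0)\}$ satisfies $|X|_\infty\le m^{-1/6+\zeta}$.

*Proof:* Repeat the preceding proof with an admissible $\eta$ between $\tfrac12m^{-1/6+\zeta}$ and $m^{-1/6+\zeta}$. With probability tending to one, $|X_0|_\infty<\eta/2$.

If $r=4$, then $\beta\ge cm^{-1+6\zeta}$. Hence (11) holds, and Lemma 2 gives $H(X_0)\le h+\beta$. If $r\ge6$, then $r-4>(r-1)/3$, so Lemma 2 again gives $H(X_0)\le\beta$. ■

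### B. Arbitrary Reference Laws

When $\Gamma\le0$, the bound (7) permits the floor to sink as $\tau$ grows. It can sink by a fixed amount only if a positive fraction of the outputs move, and they can cross a wall only a few at a time.

*Theorem 2:* Let $\pi$ be any reference law, and let $\lambda,\eta>0$. There are $\varepsilon,\theta,\beta,c_\eta>0$ such that, for all large $m$ and all $\varepsilon$-close sources, the following hold with probability at least $1-e^{-c_\eta m}$.

(a) Every $(\theta,\beta)$-run satisfies $|X_t|_\infty<\eta$ for $t\le c_\eta m$.

(b) The gradient flow $\dot X=-\operatorname{grad}H(X)$ from $X_0$, in the Frobenius metric, satisfies $|X(t)|_\infty<\eta$ for $t\le c_\eta m^2$.

*Proof:* By Theorem 1 we may assume $\kappa_4\ne0$. Follow its proof, now using Lemma 3 with $\gamma=-|\Gamma|-1$. In place of (12) we obtain $H(X)\ge h+3\beta-C\tau(X)$. At the first time $t_*$ at which a column leaves $\mathcal C_\eta$, we must therefore have $\tau\ge\tau_0:=\beta/C$.

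Choose an admissible $\eta_1<\eta$ with $\eta_1^2\le\tau_0/2$, and take $\theta=\theta_{\eta_1}$. By (10) we may assume $|X_0|_\infty\le\eta_1/4$. All columns then start in $\mathcal C_{\eta_1}$ and outside $\mathcal W_{\eta_1}$. A column in $\mathcal C_{\eta_1}$ has $q_i\le\tau_0/2$, and every column has $q_i\le1$. Hence at least $\tau_0m/2$ columns are outside $\mathcal C_{\eta_1}$ at time $t_*$. Each of them has visited $\mathcal W_{\eta_1}$.

Apply Lemmas 4–6 with $\delta$, and then $\varepsilon$, small in terms of $\eta_1$. They show that $H^o_i$ is at least a positive constant, independent of $m$, whenever $x_i\in\mathcal W_{\eta_1}$. Since $\sum_iH^o_i\le2(h+1)$, at most $M$ columns lie in this wall at any one time, with $M$ independent of $m$. Thus $t_*\ge\tau_0m/(2M)$, which proves (a).

For the flow, each of these columns travels a distance of at least $\theta$ inside the wall. Two applications of the Cauchy–Schwarz inequality give
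$$\frac{\tau_0m\theta}2\le\sqrt M\int_0^{t_*}\|\dot X\|_{\mathrm F}\,dt\le\sqrt{M\,t_*\,H(X_0)},$$
because $\int\|\dot X\|_{\mathrm F}^2\,dt\le H(X_0)$. Since $H(X_0)\le h+1$, this proves (b). ■

### C. Long Steps and Mixed Kurtoses

When the plateau has height zero, no floor is needed, and we can use the wall that surrounds each individual source. Let $\vartheta(x)=\arccos\|x\|_\infty$ be the angle between $x$ and the nearest source axis.

*Corollary 2:* (a) Let $\kappa_4=0$, and let $\theta,\zeta>0$ satisfy $\theta+2\zeta<\pi/4$. For suitable $\varepsilon,\beta>0$ and $\varepsilon$-close sources, every $(\theta,\beta)$-run keeps $\vartheta(x_i)>\pi/4-\zeta$ for all columns and all times, except with probability exponentially small in $m$.

(b) Let each source have one of finitely many reference laws, all of nonzero excess kurtosis. Suppose that the average $\bar\kappa$ of the source kurtoses $\kappa_{4,k}$ tends to zero. For suitable $\theta,\beta,\zeta>0$, every $(\theta,\beta)$-run keeps $\vartheta(x_i)>2\zeta$ for all columns and all times, except with probability exponentially small in $m$.

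*Proof:* (a) We have
$$v(x)^2=\sum_{k<l}x_k^2x_l^2\big(x_k^{r-2}-x_l^{r-2}\big)^2 .$$
The terms involving the largest entry bound this below, uniformly in $m$, when $\vartheta(x)\in[\zeta,\pi/4-\zeta]$. By Lemmas 4 and 6 with $\eta=1$, $H$ exceeds a positive constant whenever a column is in this range. By (10) with $h=0$, runs start above the range and never enter it. Their steps are too short to jump over it.

(b) The proof of Lemma 4 applies with $r=4$ and
$$v(x)^2=\sum_{k<l}x_k^2x_l^2\big(\kappa_{4,k}x_k^2-\kappa_{4,l}x_l^2\big)^2 .$$
This is bounded below when $\vartheta(x)\in[\zeta,2\zeta]$ and $\zeta$ is small. Appendix A shows that $H(X_0)\to0$ in probability, so the concentration argument of Appendix B gives (10) with $h=\Delta=0$. Now argue as in (a), with $\theta<\zeta$. ■

### D. Finite Samples

Let $\widehat H$ be the contrast (2) computed from the empirical law of $n$ independent observations, whitened with their sample covariance. Up to a constant factor, this is the estimator used in [1]. Let $X_0$ be independent of the data.

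*Corollary 3:* Theorem 1 holds for runs defined by $\widehat H$ in place of $H$, with probability at least $1-e^{-c_\eta m}-C_\eta m^3/n$.

*Proof:* Appendix B shows that, for $0<u\le1$,
$$\Pr\Big(\sup_X\big|\widehat H(X)^{1/2}-H(X)^{1/2}\big|>u\Big)\le\frac{Cm^3}{nu^2}. \tag{13}$$
Take $u$ small in terms of $\beta$. Outside this event, and when $H(X_0)\le h+1$, every $(\theta,\beta/2)$-run for $\widehat H$ is a $(\theta,\beta)$-run for $H$. ■

## V. CONCLUSION

Pairwise independence identifies the sources, but with many sources the pairwise HSIC contrast need not lead towards them. For confining laws, all but an exponentially small part of $O(m)$ lies in a region that descent cannot leave, and in which no output resembles a source. More data and better search directions do not help. A method that succeeds from a typical start must take long steps or climb by an amount that does not shrink with $m$. Undamped FastKICA is free to do both, which is consistent with its advantage over gradient descent in [1].

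Our results do not decide whether undamped FastKICA succeeds for large $m$. They do not cover strongly skewed sources, and we have not tracked the constants down to $m=8$. For laws that are not confining, such as the Laplace law, we have proved only that escape is slow. Whether gradient flow is trapped for all time in that case remains open.

## APPENDIX A
## EVALUATION OF THE PLATEAU AND THE FLOOR

### A. Proof of Lemma 2

The columns of $X_0$ are uniform on the sphere, so
$$\Pr(|X_0|_\infty>u)\le2m^2e^{-mu^2/2}. \tag{14}$$
We may thus assume $|X_0|_\infty\le m^{-1/2}\log m$. Since $|D_{ij}|\le2$, frequencies outside $[-\log m,\log m]^2$ contribute less than any power of $1/m$ to $H$. Inside this square all frequencies are regular, and (3) gives $L_{ij}=\widetilde O(m^{1-r/2})$. This settles the case $r\ge6$.

Let $r=4$, and write $K=b\Psi_a^\top X_0+aX_0^\top\Psi_b$. The entries of $\Psi_a$ and $\Psi_b$ are $\widetilde O(m^{-3/2})$, so $\|K\|_{\mathrm F}^2=\widetilde O(1/m)$. We also have $\psi^{(4)}(t)=\kappa_4+O(t^2)$ and $\Phi_i(a)=e^{-a^2/2}(1+\widetilde O(1/m))$. By (3)–(5),
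$$D_{ij}=e^{-(a^2+b^2)/2}\Big(\frac{\kappa_4}4a^2b^2G_{ij}+K_{ij}\Big)+\widetilde O(m^{-2}). \tag{15}$$
The two main terms have opposite parity in $b$, and $\int a^4e^{-a^2}d\mu(a)=3\lambda\sigma^5$. Hence
$$H(X_0)\le h\|G\|_{\mathrm F}^2+\widetilde O(1/m).$$

Since $G$ is doubly stochastic, $\|G\|_{\mathrm F}^2=1+\sum_{i,j}(G_{ij}-1/m)^2$. The diagonal terms of this sum total $\widetilde O(1/m)$. For $i\ne j$, write $G_{ij}=x_j^\top Ax_j$ with $A=\operatorname{diag}(x_{ki}^2)_k$. Given $x_i$, the vector $x_j$ is uniform on the unit sphere of $x_i^\perp$. The standard moment formulas for the sphere give
$$\mathbb E[x_j^\top Ax_j\mid x_i]=\frac{\operatorname{tr}A-x_i^\top Ax_i}{m-1},\qquad \operatorname{Var}(x_j^\top Ax_j\mid x_i)\le\frac{2\|A\|_{\mathrm F}^2}{(m-1)^2}. \tag{16}$$
Here $\operatorname{tr}A=1$ and $x_i^\top Ax_i=\|A\|_{\mathrm F}^2=q_i$, while $\mathbb Eq_i=3/(m+2)$. Therefore $\mathbb E(G_{ij}-1/m)^2\le Cm^{-3}$, and Markov's inequality completes the proof. ■

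In the setting of Corollary 2(b), (15) holds with $\kappa_4G_{ij}$ replaced by $x_j^\top Ax_j$, where now $A=\operatorname{diag}(\kappa_{4,k}x_{ki}^2)_k$. We have $\mathbb E(\operatorname{tr}A)^2\le\bar\kappa^2+C/m$. By (16), $\sum_{i\ne j}\mathbb E(x_j^\top Ax_j)^2\le C(\bar\kappa^2+1/m)$. Thus $H(X_0)\to0$ in probability.

### B. Proof of Lemma 3

Put $T=\log(1/\eta)$. For small $\eta$, the square $[-T,T]^2$ is regular. Let $w=a^2b^2e^{-(a^2+b^2)/2}$ on this square and $w=0$ elsewhere. Define
$$S=\frac1m\sum_{i\ne j}\big\langle\Phi_i(a)\Phi_j(b)L_{ij},\,w\big\rangle .$$
For $|z|\le1/2$ we have $|e^z-1-z|\le C|e^z-1|^2$. With (3) and the lower bound on $|\Phi_i|$, this gives
$$|D_{ij}-\Phi_i\Phi_jL_{ij}|\,w\le CT^4|D_{ij}|^2 .$$
The function $w$ is even in both variables, and $H\le h+1$. The Cauchy–Schwarz inequality therefore yields
$$\|w\|\sqrt{2H^e}\ \ge\ \frac1m\Big|\sum_{i\ne j}\langle D_{ij},w\rangle\Big|\ \ge\ |S|-\frac{CT^4}m . \tag{17}$$
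This step does not use exactness of the sources.

We now evaluate $S$ for exact sources, using only $|X|_\infty\le\eta$. By parity, only the even part $R^e$ of $R$ contributes. Inserting $\psi^{(4)}(t)=\kappa_4-\kappa_6t^2/2+O(t^4)$ in (5) gives
$$R^e_{ij}=a^2b^2\sum_kx_{ki}^2x_{kj}^2\Big[\frac{\kappa_4}4-\frac{\kappa_6}{48}\big(a^2x_{ki}^2+b^2x_{kj}^2\big)+O\big(T^4\eta^2(x_{ki}^2+x_{kj}^2)\big)\Big].$$
Similarly, since $q_i\le\eta^2$,
$$\Phi_i(a)\Phi_j(b)=e^{-(a^2+b^2)/2}\Big[1+\frac{\kappa_4}{24}\big(a^4q_i+b^4q_j\big)+O\big(T^8\eta^2(q_i+q_j)\big)\Big].$$
The rows of $X$ have unit norm, so
$$\sum_{i\ne j}G_{ij}=m(1-\tau),\qquad \sum_{i\ne j}G_{ij}q_i=\sum_iq_i(1-q_i),\qquad \sum_{i\ne j}\sum_kx_{ki}^4x_{kj}^2=\sum_{k,i}x_{ki}^4(1-x_{ki}^2).$$
The last two sums both equal $m\tau(1+O(\eta^2))$. Multiplying the expansions and summing, we find on the square
$$\frac1m\sum_{i\ne j}\Phi_i\Phi_jR^e_{ij}=\frac{\kappa_4}4\,w\,\Big[1+\tau\Big(\frac{\kappa_4}{24}(a^4+b^4)-\frac{\kappa_6}{12\kappa_4}(a^2+b^2)-1+O(T^8\eta^2)\Big)\Big].$$

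Under the probability measure $w^2\,d\mu\,d\mu/\|w\|^2$, each variable has density proportional to $a^4e^{-a^2/(2\sigma^2)}$ on $[-T,T]$. As $\eta\to0$, its second and fourth moments tend to $5\sigma^2$ and $35\sigma^4$. By (1),
$$S=\frac{\kappa_4}4\|w\|^2\big[1+\tau\,(\Gamma+o(1))\big], \tag{18}$$
where $o(1)\to0$ as $\eta\to0$, uniformly in $m$ and $X$.

Finally, $\kappa_4^2\|w\|^2/32=h-O(e^{-cT^2})$, and $e^{-cT^2}$ is smaller than every power of $\eta$ as $\eta\to0$. Combining (17) and (18) gives (7). ■

## APPENDIX B
## PERTURBATION AND SAMPLING ERRORS

### A. Proof of Lemma 6

A tilde marks quantities for the $\varepsilon$-close sources, and unmarked quantities refer to exact sources. Convergence in 4-Wasserstein distance implies uniform convergence on $[-1,1]$ of the characteristic function and its first four derivatives. Hence there is a bound $d=d(\varepsilon)\ge\varepsilon$, tending to zero with $\varepsilon$, such that $\chi_k=\tilde\psi_k-\psi$ has $C^4$ norm at most $d$. The first two moments agree, so $|\chi_k'(t)|\le dt^2$.

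Let $(a,b)$ be regular, and put $\omega=1+|a|+|b|$. Apply (4) and (5) to the $\chi_k$ and to $\psi$, and dominate entrywise by $P$ and $G$. For $\|\cdot\|_*$ either the spectral or the Frobenius norm, this gives
$$\|\tilde L-L\|_*\le Cd\,\omega^4\|P\|_*,\qquad \|L\|_*\le C\omega^4\|P\|_* . \tag{19}$$
Coupling each source independently with an exact one gives $|\tilde\Phi_i(a)-\Phi_i(a)|\le\varepsilon|a|$. By (3),
$$|\tilde D_{ij}-D_{ij}|\le C|\tilde L_{ij}-L_{ij}|+Cd\,\omega\,|L_{ij}| . \tag{20}$$

*The walls.* The proof of Lemma 4 uses only the square $[-\delta,\delta]^2$. By (20) and the spectral version of (19), the off-diagonal part of each row of $\tilde D-D$ has norm at most $Cd$ there. So (8) changes by at most $Cd$.

*The floor.* For any matrix $M$ and vectors $\alpha,\alpha'$,
$$\frac1m\Big|\sum_{i\ne j}\alpha_iM_{ij}\alpha'_j\Big|\le2\|M\|_2\,\|\alpha\|_\infty\|\alpha'\|_\infty .$$
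Together with (19), this gives $|\tilde S-S|\le Cd$. Apply (17) to the perturbed sources and (18) to the exact ones. Then (7) changes by at most $Cd$.

*The plateau.* Since $\mathbb E\|P\|_{\mathrm F}^2\le3$, we have $\|P\|_{\mathrm F}\le3$ with probability at least $2/3$. Truncate the frequencies as in the proof of Lemma 2. That lemma, (20) and the Frobenius version of (19) show that the median of $\tilde H(X_0)^{1/2}$ is at most $\sqrt h+Cd+o(1)$.

A function on $SO(m)$ that is $\ell$-Lipschitz for Frobenius arc length exceeds its median by $u$ with probability at most $Ce^{-cmu^2/\ell^2}$, with absolute constants [18, Ch. 5]. Exchanging two columns preserves the contrast and reverses the determinant, so the contrast has the same law on $O(m)$ as on $SO(m)$. Lemma 1 and (14) now give (10), with $\Delta=Cd$. ■

### B. Proof of (13)

Let $\widehat\Sigma$ be the sample covariance of the sources, and let $B=\widehat\Sigma^{-1/2}$. After an orthogonal factor is absorbed into $X$, which leaves $X_0$ Haar distributed and independent of the data, the whitened outputs are $(Bx_i)^\top s$ up to shifts. Shifts do not affect HSIC.

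Bounded fourth moments give $\mathbb E\|\widehat\Sigma-I\|_{\mathrm F}^2\le Cm^2/n$. Except with probability $Cm^3/(nu^2)$, we thus have $\|B\|_2\le2$ and $\|B-I\|_{\mathrm F}\le cu/\sqrt m$, for a constant $c$ as small as we wish.

Let $Z(\varrho)$ be the largest deviation between the empirical and true characteristic functions of $s$ on the ball of radius $\varrho$. The functions $\sin$ and $\cos-1$ are contractions vanishing at zero. Symmetrisation and the contraction principle [19, Lemma 6.3 and Theorem 4.12] therefore give
$$\mathbb EZ(\varrho)^2\le C\varrho^2\,\mathbb E\Big\|\frac1n\sum_{l=1}^n\epsilon_ls^{(l)}\Big\|^2=\frac{C\varrho^2m}n,$$
where the $\epsilon_l$ are independent random signs and the $s^{(l)}$ are the source samples. Uniformly in $X$,
$$|\widehat D_{ij}-D_{ij}|\le3Z(2|a|+2|b|)+2|a|\,\|(B-I)x_i\|+2|b|\,\|(B-I)x_j\| .$$
Squaring, summing over pairs and integrating yields
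$$\sup_X\big|\widehat H^{1/2}-H^{1/2}\big|^2\le Cm^2\iint Z(2|a|+2|b|)^2\,d\mu\,d\mu+Cm\|B-I\|_{\mathrm F}^2 .$$
The last term is at most $u^2/2$. The first has expectation at most $Cm^3/n$, and Markov's inequality gives (13). ■
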